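\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,enumitem}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Universal forecasting with Gaussian and Student's \textit{t} mixture autoregressive models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gaussian and Student's $t$ mixture autoregressive models have a known stationary distribution because their mixing weights are tied to their regimes. The same tie makes all of them time reversible. We show that they are nevertheless universal forecasters. For every weakly mixing stationary process with finite variance and joint densities, and for every horizon, some model in the class reproduces the conditional distribution of the future path, given the entire past, to any accuracy in the Wasserstein distance. The stationary distribution behaves in the opposite way. As the autoregressive order grows, it becomes singular to that of any non-Gaussian ergodic process, whatever the number of regimes. For a simple Markov chain, accurate forecasts force this to happen. The approximating models are obtained by a construction of Kakeya type.
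\end{abstract}

\section{Introduction}
Building on Glasbey (2001), Kalliovirta, Meitz, and Saikkonen (2015) defined the Gaussian mixture autoregressive (GMAR) model, in which the probability of a regime is proportional to the stationary density that the regime assigns to the last $p$ observations. Meitz, Preve, and Saikkonen (2018) replaced the Gaussian regimes by Student's $t$ autoregressions (the StMAR model), and Virolainen (2020) allowed regimes of both kinds (the G-StMAR model). These models are ergodic at every admissible parameter value, and the joint distribution of $p+1$ successive observations is available in closed form. In return, the mixing weights have no parameters of their own apart from one constant per regime.

It is natural to ask how much flexibility this costs. Mixtures of regressions approximate very general conditional distributions when the weights can be chosen separately from the components (Jiang and Tanner, 1999; Norets, 2010). The proofs give each component a small cell of the regressor space. That is not possible here, since the stationary density of a regime is centered at a constant vector and cannot be concentrated near a nonconstant history. Antoniano-Villalobos and Walker (2016) used a first order GMAR model with infinitely many regimes as a nonparametric model, and DeYoreo and Kottas (2017) reported better forecasts in an application after dropping its stationarity restriction. To our knowledge, it has not been determined which forecasts the class can produce when the order and the number of regimes are free. Since every G-StMAR process is time reversible, one might expect asymmetric dynamics, for instance, to be out of reach.

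In this paper, we prove that the class is universal for forecasting. Under mild conditions on the data generating process, a single finite GMAR, StMAR, or G-StMAR model matches the true joint predictive distribution of any given number of future observations as closely as desired. The process need not be Markovian, reversible, or related to the Gaussian distribution. We also prove that this flexibility does not extend to the stationary distribution. For large $p$, the distribution that any model of order $p$ assigns to $p$ successive observations is almost disjoint from the true one, unless the data are Gaussian. Finally, we exhibit a first order Markov chain that no bounded order can forecast arbitrarily well. For this chain, forecasts can become exact only if the stationary distribution becomes completely wrong.

The proof of universality uses nearly deterministic regimes, each concentrated near an affine subspace of histories. The subspaces are arranged so that the parts on which they forecast correctly cover most histories, while the remaining parts are packed into a set of small probability. This packing idea comes from the theory of Kakeya and Nikodym sets, in particular from Davies (1952) and from Falconer's (1986) theorem on sets with prescribed projections; see Chang, McDonald, and Taylor (2023) and Chang et al.\ (2026) for nonlinear versions. Within time series analysis, the result is closest in spirit to Bickel and B\"uhlmann (1997), who found the closure of the linear processes to be unexpectedly large.

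Section 2 recalls the models and notes the restrictions they impose. Section 3 states the universality theorem and outlines the construction. Section 4 treats the stationary distribution, and Section 5 concludes. Auxiliary results and all proofs are collected in the Appendices.

As for notation, vectors of observations are written in chronological order, $|\cdot|$ is the Euclidean norm, $\one$ is a vector of ones, and $1_A$ is the indicator of a set $A$. The standard Gaussian density on $\R^k$ is $n_k$. For probability distributions $P$ and $Q$, we write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, and $W(P,Q)$ is the Wasserstein distance, that is, the infimum of $(\E|U-V|^2)^{1/2}$ over pairs with $U\sim P$ and $V\sim Q$. The abbreviation a.e.\ refers to Lebesgue measure.

\section{Models}
\subsection{The G-StMAR model}
A regime $m$ of order $p$ consists of a mean $\mu_m$, a positive definite $(p+1)\times(p+1)$ Toeplitz matrix $\Gamma_m$, and degrees of freedom $\nu_m\in(2,\infty]$. For $k\le p+1$, let $d_{m,k}$ be the $k$-dimensional $t$ density with mean $\mu_m\one$, covariance matrix equal to the leading $k\times k$ block of $\Gamma_m$, and $\nu_m$ degrees of freedom. The value $\nu_m=\infty$ stands for the Gaussian density. Such a regime is of \emph{GMAR type}, and the others are of \emph{StMAR type}.

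Given positive constants $\alpha_1,\dots,\alpha_M$ summing to one, put
\[
F_\theta=\sum_{m=1}^M\alpha_m d_{m,p+1},\qquad f_\theta=\sum_{m=1}^M\alpha_m d_{m,p},
\]
where $\theta$ collects the parameters. In the G-StMAR model, the conditional density of the next observation $y$, given the vector $x$ of the last $p$ observations, is
\begin{equation}\label{eq:model}
\sum_{m=1}^M\frac{\alpha_m d_{m,p}(x)}{f_\theta(x)}\cdot\frac{d_{m,p+1}(x,y)}{d_{m,p}(x)}=\frac{F_\theta(x,y)}{f_\theta(x)}.
\end{equation}
The first factor in each term is the mixing weight. The second is a Gaussian or $t$ density centered at a linear predictor $\varphi_{m,0}+\sum_{i=1}^p\varphi_{m,i}y_{t-i}$.

The Yule--Walker equations give a one-to-one correspondence between $(\mu_m,\Gamma_m)$ and the usual parameters: an intercept, autoregressive coefficients satisfying the stationarity condition, and a positive variance (see Brockwell and Davis, 1991). Thus (\ref{eq:model}) is the model of Virolainen (2020), and $F_\theta$ is the stationary density of $p+1$ successive observations. Factoring the autoregressive polynomial shows that
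\begin{equation}\label{eq:l1}
1+\sum_{i=1}^p|\varphi_{m,i}|\le 2^p.
\end{equation}
We denote by $\Theta_p$ the set of all parameter values of order $p$, with any finite number of regimes of either type.

\subsection{Restrictions implied by the mixing weights}
Two elementary restrictions hold for all $p$ and $M$. First, a symmetric Toeplitz matrix is unchanged when the order of its rows and columns is reversed, so $F_\theta$ and $f_\theta$ are invariant under reversal of their arguments. The stationary density of a longer path is the product of $F_\theta$ over its blocks of length $p+1$, divided by the product of $f_\theta$ over its interior blocks of length $p$. Every stationary G-StMAR process is therefore time reversible, as stationary Gaussian processes are (cf.\ Weiss, 1975).

Second, for $1\le k\le p$, the difference $y_t-y_{t-k}$ is distributed as a scale mixture of centered Gaussian variables. It is symmetric and unimodal. In particular, no sequence of stationary G-StMAR processes converges in distribution to a process whose first differences are asymmetrically distributed, such as one that rises slowly and falls quickly.

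\section{Forecasting}
From now on, $y_t$ ($t\in\mathbb{Z}$) denotes the observed process, which need not follow any of the models. Let $\mathcal{F}_t$ be the $\sigma$-algebra generated by $\{y_s,s\le t\}$, and let $P_k$ be the distribution of $k$ successive observations.

\begin{assumption}\label{as}
The process $y_t$ is strictly stationary and weakly mixing, $\E[y_t^2]<\infty$, and every $P_k$ has a Lebesgue density.
\end{assumption}

Weak mixing means that $N^{-1}\sum_{j=1}^N|\Pr(A\cap T^{-j}B)-\Pr(A)\Pr(B)|\to0$ for all events $A$ and $B$ of the process, where $T$ is the shift. It holds for every strongly mixing process and for every time-invariant function of an IID sequence. No rate of mixing is required.

For $\theta\in\Theta_p$ and $x\in\R^p$, let $Q^h_\theta(x)$ be the joint distribution of the $h$ observations obtained by iterating (\ref{eq:model}) from the initial values $x$. We compare it with the conditional distribution of the true future, given the whole past, by means of
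\[
\Delta_h(\theta)=\Big(\E\Big[W^2\big(Q^h_\theta(y_{1-p},\dots,y_0),\ \mathrm{Law}(y_1,\dots,y_h\mid\mathcal{F}_0)\big)\Big]\Big)^{1/2}.
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as} holds, and let $h\ge1$ and $\varepsilon>0$. Then for every sufficiently large even $p$, there is a GMAR model $\theta\in\Theta_p$ with $\Delta_h(\theta)<\varepsilon$. The inequality remains true if any subset of its regimes is changed to StMAR type with sufficiently large degrees of freedom.
\end{theorem}

The distance between the means of two distributions is at most their Wasserstein distance. Hence the point forecasts of this one model, at all horizons up to $h$, are within $\varepsilon$ in $L^2$ of the best nonlinear forecasts. As $\varepsilon\to0$, conditional variances and covariances converge in $L^1$. The generalized impulse responses $\E[y_{t+j}|\mathcal{F}_t]-\E[y_{t+j}|\mathcal{F}_{t-1}]$, $j<h$, of Koop, Pesaran, and Potter (1996), evaluated at the realized histories and shocks, are reproduced to within $2\varepsilon$ in $L^2$. Reversibility of the model thus places no restriction on the asymmetries that these quantities can display.

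\subsection{Building the approximating model}
The construction has three ingredients. Let $p=2K+2$, and call a vector of $p$ successive values a \emph{window}.

The first ingredient is a supply of regimes. A constant plus $K$ sinusoids with Gaussian amplitudes is a stationary Gaussian process, and adding a little white noise turns it into an admissible regime. Its windows lie near an affine subspace of codimension two. For large $K$, a regime of this kind can be passed through a typical window so that it continues with any prescribed values from a fixed bounded set, both forward and backward in time.

The second ingredient is control of the mixing weights. The regimes passing through a window $x$ form an affine slice of their parameter space. The slice is described by $2K$ numbers, which we call the \emph{signature} of $x$. The total mixing weight of a group of regimes is proportional to the integral of their mixing density over the slice. We show that such integrals can approximate the indicator of any small box of signatures outside a set of small measure. A group can therefore be switched on for one box and switched off nearly everywhere else, although none of its regimes can.

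The third ingredient is that the signature carries enough information. Many windows share a signature, but two typical windows that do so have nearly the same recent values and forecasts, once one of them is reversed if necessary. A window and its reversal always have the same mixing weights, so we let the backward continuation of each regime serve as its forecast for the reversed window.

After one step, a simulated path enters the small set on which its own group dominates the mixing weights, and it keeps that group up to the horizon $h$. Observed data seldom visit this set. This is how correct forecasts coexist with the restrictions of Section 2.2.

\section{The stationary distribution}
Theorem \ref{thm:main} uses a large autoregressive order. For the stationary distribution, a large order has the opposite effect, and additional regimes cannot compensate for it.

\begin{theorem}\label{thm:sing}
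Suppose that $y_t$ is stationary and ergodic and is not a (possibly degenerate) Gaussian process. Then
\[
\lim_{p\to\infty}\ \inf_{\theta\in\Theta_p}\TV(P_p,f_\theta)=1.
\]
\end{theorem}

One might hope to avoid this by keeping the order bounded, at least when the data are Markovian. Consider, however, the stationary first order chain in which, given $y_t=u$, the next observation is uniformly distributed on
\begin{equation}\label{eq:chain}
[-3,-2],\quad[-\tfrac12,\tfrac12],\quad[2,3]\qquad\text{with probabilities}\qquad\tfrac13+\tfrac{u}{10},\quad\tfrac13,\quad\tfrac13-\tfrac{u}{10}.
\end{equation}
This chain satisfies Doeblin's condition and hence Assumption \ref{as}.

\begin{theorem}\label{thm:order}
For the chain (\ref{eq:chain}), $\inf_{\theta\in\Theta_p}\Delta_1(\theta)>0$ for every $p$. Consequently, if $\theta_n\in\Theta_{p_n}$ and $\Delta_1(\theta_n)\to0$, then $p_n\to\infty$ and $\TV(P_{p_n},f_{\theta_n})\to1$.
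\end{theorem}

Such sequences $\theta_n$ exist by Theorem \ref{thm:main}, so the growth of the order in that theorem cannot be dispensed with. The two main uses of the models, forecasting and describing the joint stationary distribution, can thus be incompatible, and adequacy in one should not be inferred from the other.

\section{Conclusions}
We showed that tying the mixing weights to the stationary densities of the regimes costs nothing in terms of the predictive distributions that can be approximated, at any finite horizon. The cost falls on the stationary distribution, which is always reversible and which becomes singular to that of non-Gaussian ergodic data as the order grows.

Theorem \ref{thm:main} is an existence result. It gives no useful bound on the number of regimes, and the regimes it uses lie close to the boundary of the stationarity region, where Virolainen (2020) discarded estimates. The predictive densities it produces may be very irregular, so it does not say that maximum likelihood estimation would find these models. Whether the class is also universal in Kullback--Leibler divergence as $p\to\infty$ remains open.

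\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Antoniano-Villalobos, I. and Walker, S. G. (2016). A nonparametric model for stationary time series. \emph{Journal of Time Series Analysis} 37, 126--142.
\item Bateman, M. and Katz, N. H. (2008). Kakeya sets in Cantor directions. \emph{Mathematical Research Letters} 15, 73--81.
\item Bickel, P. J. and B\"uhlmann, P. (1997). Closure of linear processes. \emph{Journal of Theoretical Probability} 10, 445--479.
\item Brockwell, P. J. and Davis, R. A. (1991). \emph{Time Series: Theory and Methods}, 2nd ed. Springer.
\item Chang, A., Fraser, R., McDonald, A., Meyer, M., and Taylor, K. (2026). Prescribed projections for a general class of maps and efficient covering by variable plane curves. arXiv:2609.31602.
\item Chang, A., McDonald, A., and Taylor, K. (2023). Prescribed projections and efficient coverings by curves in the plane. arXiv:2310.08776.
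\item Cornfeld, I. P., Fomin, S. V., and Sinai, Ya. G. (1982). \emph{Ergodic Theory}. Springer.
\item Davies, R. O. (1952). On accessibility of plane sets and differentiation of functions of two real variables. \emph{Proceedings of the Cambridge Philosophical Society} 48, 215--232.
\item DeYoreo, M. and Kottas, A. (2017). A Bayesian nonparametric Markovian model for non-stationary time series. \emph{Statistics and Computing} 27, 1525--1538.
\item Falconer, K. J. (1986). Sets with prescribed projections and Nikodym sets. \emph{Proceedings of the London Mathematical Society} 53, 48--64.
\item Glasbey, C. A. (2001). Non-linear autoregressive time series with multivariate Gaussian mixtures as marginal distributions. \emph{Journal of the Royal Statistical Society C} 50, 143--154.
\item Jiang, W. and Tanner, M. A. (1999). Hierarchical mixtures-of-experts for exponential family regression models: approximation and maximum likelihood estimation. \emph{Annals of Statistics} 27, 987--1011.
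\item Kalliovirta, L., Meitz, M., and Saikkonen, P. (2015). A Gaussian mixture autoregressive model for univariate time series. \emph{Journal of Time Series Analysis} 36, 247--266.
\item Koop, G., Pesaran, M. H., and Potter, S. M. (1996). Impulse response analysis in nonlinear multivariate models. \emph{Journal of Econometrics} 74, 119--147.
\item Meitz, M., Preve, D., and Saikkonen, P. (2018). A mixture autoregressive model based on Student's $t$-distribution. arXiv:1805.04010.
\item Norets, A. (2010). Approximation of conditional densities by smooth mixtures of regressions. \emph{Annals of Statistics} 38, 1733--1766.
\item Virolainen, S. (2020). A mixture autoregressive model based on Gaussian and Student's $t$-distributions. arXiv:2003.05221.
\item Weiss, G. (1975). Time-reversibility of linear stochastic processes. \emph{Journal of Applied Probability} 12, 831--836.
\end{list}

\begin{appendices}

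\section{Densities with prescribed projections}
Write $\lambda=(\eta,\zeta)\in\R^2\times\R^n$. For an open set $O$, let $C_+(O)$ be the set of nonnegative continuous functions with compact support in $O$. For $a\in C_+(\R^{n+2})$, $X\in\R^{2\times n}$, and $v\in\R^2$, define
\[
Ra(X,v)=\int a(v-X\zeta,\zeta)\,d\zeta.
\]
This function is bounded and continuous, and $Ra(X,\cdot)$ is the density of the image of $a(\lambda)d\lambda$ under the map $\lambda\mapsto\eta+X\zeta$. A \emph{box} is a product of nondegenerate compact intervals.

The next lemma is a counterpart for densities of the prescribed projection theorem of Davies (1952) and Falconer (1986). We prove it by randomizing the ``Venetian blind'' construction, so that the mass on each slice evolves as a critical branching process. Critical percolation was used for a related purpose by Bateman and Katz (2008).

\begin{lemma}\label{lem:proj}
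Let $\mathcal{C}=\mathcal{X}\times\mathcal{V}$ be a box in $\R^{2\times n}\times\R^2$, let $\zeta^\circ\in\R^n$, and let $O$ be an open set containing $(v-X\zeta^\circ,\zeta^\circ)$ for all $(X,v)\in\mathcal{C}$. Then there is a sequence $a_j\in C_+(O)$ such that $Ra_j\to1_{\mathcal{C}}$ a.e.
\end{lemma}

\noindent\textbf{Proof.} Fix a probability measure $\pi$ on the pairs $(X,v)$ that is equivalent to Lebesgue measure. Let $\mathcal{R}$ be the closure of $\{Ra:a\in C_+(O)\}$ under convergence in $\pi$-measure. The set $\mathcal{R}$ is closed under addition, and it suffices to show that $1_{\mathcal{C}}\in\mathcal{R}$. We first prove that
\begin{equation}\label{eq:cut}
1_{\mathcal{X}}(X)\,Ra(X,v)\in\mathcal{R}\qquad\text{for every }a\in C_+(O).
\end{equation}

\emph{Resampling.} Let $\kappa\in C_+(\R^{n+2})$ be a probability density and let $\delta>0$. Draw a Poisson process $\{\lambda_i\}$ with intensity $\delta^{-2}a$, and put $a'(\lambda)=\delta^{-n}\sum_i\kappa((\lambda-\lambda_i)/\delta)$. Then
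\[
Ra'(X,v)=\sum_iR\kappa\big(X,(v-\eta_i-X\zeta_i)/\delta\big).
\]
By the formula for the Laplace functional of a Poisson process, for $s>0$,
\[
-\log\E\,e^{-sRa'(X,v)}=\int Ra(X,v-\delta u)\big(1-e^{-sR\kappa(X,u)}\big)\,du.
\]
As $\delta\to0$, this tends to $Ra(X,v)\psi(s)$, where $\psi(s)=\int(1-e^{-sR\kappa(X,u)})du$ depends on $X$.

Now resample repeatedly, with kernels $\kappa_1,\dots,\kappa_L$ and scales $\delta_1,\dots,\delta_L$, and call the result $a^*$. When the scales are small, $a^*\in C_+(O)$ almost surely. Let $\delta_L\to0$, then $\delta_{L-1}\to0$, and so on. Conditioning and bounded convergence give, for all $X$, $v$, and $s$,
\begin{equation}\label{eq:laplace}
\E\,e^{-sRa^*(X,v)}\to e^{-Ra(X,v)\Psi(s)},\qquad\Psi=\psi_1\circ\cdots\circ\psi_L.
\end{equation}

\emph{The kernels.} Let $e_1,e_2$ be the unit vectors of the $\eta$-coordinates and $\tilde e_1,\dots,\tilde e_n$ those of the $\zeta$-coordinates. Given $i\in\{1,2\}$, $j\le n$, $\tau\in\R$, and $\rho>0$, take the uniform distribution on the parallelogram spanned by $e_{3-i}$ and $\rho(\tilde e_j-\tau e_i)$. If $X_{ij}\ne\tau$, its image under $\lambda\mapsto\eta+X\zeta$ is uniform on a set of area $A=\rho|X_{ij}-\tau|$.

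Let $\kappa$ be a mollification of this distribution. As the mollification is removed, $R\kappa(X,\cdot)$ converges in $L^1$ to the uniform density, so that $\psi(s)\to\psi_A(s)=A(1-e^{-s/A})$ locally uniformly in $s$. Since $\frac12\le(1-e^{-u})^{-1}-u^{-1}\le1$ for $u>0$, we have $1/(2A)\le1/\psi_A(s)-1/s\le1/A$. A composition $\Psi$ of such functions therefore satisfies
\begin{equation}\label{eq:sum}
\frac{S}{2}\le\frac1{\Psi(s)}-\frac1s\le S,\qquad S=\sum_{l=1}^L\frac1{A_l}.
\end{equation}

For a large integer $N$, take $\rho=N\sqrt{\log N}$. Use one kernel for each $(i,j,\tau)$ such that $\tau\in N^{-1}\mathbb{Z}$, $|\tau|\le\log N$, and $\tau$ lies outside the $(i,j)$th side of $\mathcal{X}$. Consider any $X$ with irrational entries. If $X$ is interior to $\mathcal{X}$, then $S=O(N\log\log N/\rho)\to0$. If $X\notin\mathcal{X}$, then all grid points in a fixed neighborhood of some $X_{ij}$ are used, and the harmonic series gives $S\ge cN\log N/\rho\to\infty$ for some $c>0$. By (\ref{eq:sum}), $\Psi(s)\to s1_{\mathcal{X}}(X)$ for a.e.\ $X$.

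Put $g=1_{\mathcal{X}}Ra$. Take the limits in the order described: scales, mollification, and $N$. Using (\ref{eq:laplace}) with $s=1,2$ and bounded convergence at each stage, we see that
\[
\E\int\big(e^{-Ra^*}-e^{-g}\big)^2d\pi
\]
can be made arbitrarily small. Selecting suitable realizations of $a^*$ proves (\ref{eq:cut}).

\emph{Localization in $v$.} Let $\phi\in C_+(\operatorname{int}\mathcal{V})$, and let $\chi$ be a continuous probability density on $\R^n$ supported in $\{|\zeta|\le\delta\}$. Divide $\mathcal{X}$ into boxes $\mathcal{X}_l$ of diameter at most $\delta$, pick $X_l\in\mathcal{X}_l$, and put $a_l(\eta,\zeta)=\phi(\eta+X_l\zeta^\circ)\chi(\zeta-\zeta^\circ)$. For small $\delta$, we have $a_l\in C_+(O)$. Moreover,
\[
Ra_l(X,v)=\int\phi(v-X\zeta+X_l\zeta^\circ)\chi(\zeta-\zeta^\circ)\,d\zeta=\phi(v)+o(1)
\]
as $\delta\to0$, uniformly in $l$, $X\in\mathcal{X}_l$, and $v$. Applying (\ref{eq:cut}) to each $\mathcal{X}_l$ and summing gives $1_{\mathcal{X}}(X)\phi(v)\in\mathcal{R}$. Finally, let $\phi$ increase to the indicator of $\operatorname{int}\mathcal{V}$. $\blacksquare$

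\section{Properties of sinusoidal regimes}
Fix $h\ge1$ and let $p=2K+2$ with $K>h$. We index a window as $x=(x_{-K},\dots,x_{K+1})$ and define its reversal by $(Jx)_k=x_{1-k}$. For a sequence $x$, write
\[
r_t(k)=x_{t+k}+x_{t-k}.
\]
For $\lambda=(\eta,\zeta)\in\R^2\times\R^{K-1}$, consider the recurrence of order $2K$,
\begin{equation}\label{eq:rec}
r_t(K)=\eta_1+\eta_2x_t+\sum_{k=1}^{K-1}\zeta_kr_t(k).
\end{equation}
Shifts and reversals of solutions are solutions. We say that $\lambda$ \emph{fits} a window $x$ if (\ref{eq:rec}) holds for $t=0,1$. The window then extends uniquely to a solution on $\mathbb{Z}$, and we call $(x_{K+2},\dots,x_{K+1+h})$ its \emph{$\lambda$-continuation}. The continuation is generated by repeatedly appending to the current window the value
\begin{equation}\label{eq:g}
g_\lambda(x)=-x_{2-K}+\eta_1+\eta_2x_2+\sum_{k=1}^{K-1}\zeta_kr_2(k)
\end{equation}
and dropping its first entry. The function $g_\lambda(x)$ is defined and continuous for all $\lambda$ and $x$.

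If $x_0\ne x_1$, there are unique $Z_1,\dots,Z_K\in\R^2$ such that
\begin{equation}\label{eq:sig}
r_t(k)=Z_{k,1}+Z_{k,2}\,x_t,\qquad t=0,1.
\end{equation}
The \emph{signature} of $x$ is $Z(x)=(X,v)$, where $X$ has the columns $Z_1,\dots,Z_{K-1}$ and $v=Z_K$. Substitution in (\ref{eq:rec}) shows that
\begin{equation}\label{eq:fit}
\lambda\text{ fits }x\quad\Longleftrightarrow\quad\eta+X\zeta=v.
\end{equation}
Reversal interchanges $t=0$ and $t=1$ in (\ref{eq:sig}), so $Z(Jx)=Z(x)$. The identities $x_{-k}=r_0(k)-x_k$ and $x_{k+1}=r_1(k)-x_{1-k}$ show that $x\mapsto(x_0,x_1,Z(x))$ is a diffeomorphism of $\{x_0\ne x_1\}$. In particular, preimages of null sets under $Z$ are null.

\subsection{Limit models}
Let $\Lambda$ be the open set of $\lambda$ with $\max_\omega|\eta_2/2+\sum_k\zeta_k\cos k\omega|<1$. For $\lambda\in\Lambda$, the function $\cos K\omega-\eta_2/2-\sum_k\zeta_k\cos k\omega$ alternates in sign at the points $j\pi/K$. It therefore has $K$ distinct zeros $\omega_1,\dots,\omega_K$ in $(0,\pi)$, and the solutions of (\ref{eq:rec}) are
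\[
x_t=\mu_\lambda+\sum_{j=1}^K(c_j\cos\omega_jt+c_{K+j}\sin\omega_jt),\qquad c\in\R^{2K}.
\]
Both $\mu_\lambda$ and the $\omega_j$ are continuous in $\lambda$.

Let $\sigma_\lambda$ be the measure on solutions under which $(x_{1-K},\dots,x_K)$ is distributed as Lebesgue measure. It is shift invariant, because the companion matrix of (\ref{eq:rec}) has determinant one. For $\tau>0$, the finite measure $e^{-|c|^2/(2\tau)}\sigma_\lambda$ is a multiple of the law of a stationary Gaussian process, namely the one with IID $N(0,\tau)$ coefficients $c_j$.

For $a\in C_+(\Lambda)$, consider the shift invariant measure $\int\sigma_\lambda\,a(\lambda)d\lambda$. For fixed $\zeta$ and $x_{1-K},\dots,x_K$, the map $\eta\mapsto(x_{-K},x_{K+1})$ given by (\ref{eq:rec}) has Jacobian $|x_1-x_0|$. Hence windows have the density
\begin{equation}\label{eq:fa}
f_a(x)=\frac{Ra(Z(x))}{|x_1-x_0|}.
\end{equation}
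Given $x$, the parameter $\lambda$ is distributed on the slice (\ref{eq:fit}) with density proportional to $a$, and the next value is $g_\lambda(x)$.

On the slice, $g_\lambda(x)$ is affine in $\zeta$, and the coefficient of $\zeta_1$ is $x_3+x_1-Z_{1,1}-Z_{1,2}x_2$. This is nonzero for a.e.\ $x$, since $Z_1$ depends only on $x_{-1},\dots,x_2$. So $p+1$ successive values also have a density $F_a$. By shift invariance, integrating $F_a$ over its first or its last argument gives $f_a$. In particular, $f_a$ is invariant under the transition density $F_a/f_a$.

A \emph{limit model} is a transition density of the form
\begin{equation}\label{eq:limit}
q(y|x)=\frac{F_a(x,y)+\beta n_{p+1}(x,y)}{f_a(x)+\beta n_p(x)},\qquad a\in C_+(\Lambda),\ \beta>0.
\end{equation}
We write $Q^h_q(x)$ for the distribution of $h$ steps from $x$ under $q$.

\begin{lemma}\label{lem:limit}
Let $x$ be a random window with a density and finite second moments.
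\begin{enumerate}[label=(\alph*)]
\item For every limit model $q$, there are GMAR models $\theta_j\in\Theta_p$ with $\E[W^2(Q^h_{\theta_j}(x),Q^h_q(x))]\to0$.
\item If $\theta$ is a GMAR model and $\theta_j$ is obtained by giving some of its regimes finite degrees of freedom that tend to infinity, then $\E[W^2(Q^h_{\theta_j}(x),Q^h_\theta(x))]\to0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} (a) We approximate in three stages. First, replace $\sigma_\lambda$ by $e^{-|c|^2/(2\tau)}\sigma_\lambda$. The resulting densities are integrable and increase a.e.\ to $F_a$ and $f_a$ as $\tau\to\infty$. Second, add independent Gaussian white noise of variance $s^2\le1$. As $s\to0$, this changes the densities arbitrarily little in $L^1$. Each $\lambda$ now contributes a multiple of a Gaussian density with constant mean and positive definite Toeplitz covariance matrix, and this contribution is continuous in $\lambda$ as an element of $L^1$. Third, replace the integral over $\lambda$ by a Riemann sum.

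Add the white noise regime with weight $\beta$. Convergence in measure is metrizable, so a diagonal choice gives finite mixtures whose $(p+1)$- and $p$-dimensional densities converge a.e.\ to the numerator and the denominator of (\ref{eq:limit}). Normalizing the weights does not affect the ratio, so these mixtures define GMAR models $\theta_j$. Their transition densities converge a.e.\ to $q$, and their $h$-step densities converge a.e.\ on $\R^{p+h}$. By Scheff\'e's lemma, $Q^h_{\theta_j}(x)\to Q^h_q(x)$ in total variation for a.e.\ $x$.

The regime means are bounded uniformly in $j$, and so are the autoregressive coefficients by (\ref{eq:l1}). The innovation variances are bounded too: for a sinusoidal regime, the variance is at most the mean squared error of the predictor $g_\lambda$, which is $O(s^2)$. The fourth moments of $Q^h_{\theta_j}(x)$ are therefore at most $C(1+|x|^4)$, with $C$ independent of $j$. It follows that $W(Q^h_{\theta_j}(x),Q^h_q(x))\to0$ for a.e.\ $x$, and that its square is bounded by a constant times $1+|x|^2$. Dominated convergence finishes the proof.

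(b) The transition densities converge pointwise. When all $\nu_m\ge5$, the conditional standard deviations of the regimes are at most $C(1+|x|)$ and the standardized errors have bounded fourth moments. The same argument applies. $\blacksquare$

\subsection{Typical windows}
In this subsection, Assumption \ref{as} holds and $\E[y_t]=0$. We write $\gamma_j=\E[y_0y_j]$ and take $x=(y_{-K},\dots,y_{K+1})$. Put $\langle u,w\rangle=K^{-1}\sum_{k=1}^{K-h}u(k)w(k)$. For $-h\le t\le h+1$ and $k\le K-h$, the number $r_t(k)$ depends only on the window. The first lemma is a standard application of van der Corput's inequality.

\begin{lemma}\label{lem:erg}
For fixed $s$ and $t$, in probability as $K\to\infty$,
\[
\max_\omega\frac1K\Big|\sum_{k=1}^Ky_{t\pm k}e^{ik\omega}\Big|\to0\qquad\text{and}\qquad\langle r_s,r_t\rangle\to2\gamma_{s-t}.
\]
\end{lemma}

\noindent\textbf{Proof.} Van der Corput's inequality states that for $u_1,\dots,u_K$ in a Hilbert space with inner product $(\cdot,\cdot)$, and for $H\le K$,
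\[
\Big\|\frac1K\sum_ku_k\Big\|^2\le\frac2H\sum_{|j|<H}\Big|\frac1K\sum_k(u_{k+j},u_k)\Big|,
\]
where $u_k=0$ outside $1,\dots,K$. Weak mixing implies that $T$ and $T^2$ are ergodic and that $H^{-1}\sum_{|j|<H}|\gamma_j|\to0$.

For the scalars $u_k=y_{t\pm k}e^{ik\omega}$, the right side does not depend on $\omega$ and tends almost surely to $2H^{-1}\sum_{|j|<H}|\gamma_j|$. Letting $H\to\infty$ proves the first claim.

The averages of $y_{s+k}y_{t+k}$ and of $y_{s-k}y_{t-k}$ each tend to $\gamma_{s-t}$. It remains to show that the average of $y_{s+k}y_{t-k}$ tends to zero. Let $w_t$ be a bounded truncation of $y_t$ and take $u_k=y_{s+k}w_{t-k}$ in $L^2$. By stationarity, $(u_{k+j},u_k)=\E[y_{s+2k+j}y_{s+2k}w_{t-j}w_t]$. By the ergodic theorem for $T^2$, the average of this over $k$ tends to $\gamma_j\E[w_0w_j]$. The inequality then shows that the average of $u_k$ tends to zero in $L^2$. The truncation changes the average by at most $\|y_0\|_2\|y_0-w_0\|_2$ in $L^1$, which is arbitrarily small. $\blacksquare$

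\medskip
Let $E_B$ be the set of windows whose first $h+2$ and last $h+2$ entries lie in $[-B,B]$. Recall that $Z_1(x)$ is a function of $(x_{-1},\dots,x_2)$, and let $Z_1^{(t)}(x)$ be the same function of $(x_{t-1},\dots,x_{t+2})$.

\begin{lemma}\label{lem:typ}
There is a constant $C_0$, depending only on $h$ and the process, with the following property. Let $B\ge1$, $\ell_0\ge1$, and $\epsilon\in(0,1)$. For all large $K$, there is a compact set $G=JG\subset E_B$ with $P_p(E_B\setminus G)<\epsilon$ such that:
\begin{enumerate}[label=(\alph*)]
\item For $x\in G$ and $z,z'\in[-B,B]^h$, there is a $\lambda\in\Lambda$ with $|\lambda|\le C_0BK^{-1/2}$ that fits $x$, such that the $\lambda$-continuations of $x$ and $Jx$ are $z$ and $z'$.
\item If $x,x'\in G$ have the same signature, then there is an $x^*\in\{x,Jx\}$ whose last $\ell_0$ entries differ from those of $x'$ by at most $\epsilon$ each. The same bound holds for the $\lambda$-continuations of $x^*$ and $x'$, for every $\lambda$ that (a) provides for $x$.
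\item On $G$, the density of $P_p$ is bounded, $x_t\ne x_{t+1}$ for $0\le t\le h$, and $Z_1^{(t)}(x)\ne Z_1(x)$ for $1\le t\le h$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} We choose $\ell\ge\ell_0$, then $B'\ge B$, then a small $\delta>0$, and finally $K$. Impose the following conditions on a window $x\in E_B$ and on its reversal.
\begin{enumerate}[label=(\roman*)]
\item The average of $(-1)^kx_k$ over the last $\ell$ entries is at most $\epsilon/4$ in absolute value.
\item The last $\ell$ entries lie in $[-B',B']$.
\item For $-h\le s,t\le h+1$, we have $|\langle r_s,r_t\rangle-2\gamma_{s-t}|\le\delta$ and $\max_\omega|\langle r_t,\cos(\omega\,\cdot)\rangle|\le\delta$.
\end{enumerate}
By Lemma \ref{lem:erg}, for any $\delta$, the choices can be made so that these conditions exclude probability less than $\epsilon/2$. The inequalities in (c) fail only on a null set. A large enough bound on the density, at both $x$ and $Jx$, excludes arbitrarily little probability. Take a compact subset of the remaining windows with nearly the same probability, and let $G$ be its union with its reversal. Then (c) holds. We verify that (a) and (b) hold for small $\delta$, not depending on $K$.

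(a) The matrix $(2\gamma_{s-t})_{-h\le s,t\le h+1}$ is positive definite because $P_{2h+2}$ has a density. For small $\delta$, the Gram matrix $\Sigma=(\langle r_s,r_t\rangle)$ therefore has an inverse bounded in terms of $h$ and the process. Extend $x$ by setting $x_{K+1+j}=z_j$ and $x_{-K-j}=z'_j$ for $j=1,\dots,h$. The numbers $u_t=r_t(K)$, $-h\le t\le h+1$, satisfy $|u_t|\le2B$. Put $c=\Sigma^{-1}u$, $\eta=0$, and
\[
\zeta_k=\frac1K\sum_{t=-h}^{h+1}c_tr_t(k)\quad\text{for }k\le K-h,\qquad\zeta_k=0\quad\text{otherwise}.
\]
Then (\ref{eq:rec}) holds for $-h\le t\le h+1$, which gives the fit and both continuations. Also $|\zeta|^2=K^{-1}u^{\top}\Sigma^{-1}u\le C_0^2B^2/K$. Finally, $|\sum_k\zeta_k\cos k\omega|\le\delta\sum_t|c_t|<1$ for small $\delta$, so $\lambda\in\Lambda$.

(b) Primes denote quantities formed from $x'$. By (\ref{eq:sig}), $r'_0$ and $r'_1$ lie on the line through $r_0$ and $r_1$. This includes the coordinate $k=0$, as $r_t(0)=2x_t$. There are thus numbers $b$ and $b'$ such that, for $|k|\le K$,
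\begin{equation}\label{eq:line}
r'_1-r'_0=b\,(r_1-r_0),\qquad r'_0+r'_1=r_0+r_1+b'(r_1-r_0).
\end{equation}
By (iii), for both windows, the squared norm of the difference is $4(\gamma_0-\gamma_1)+O(\delta)$, where $\gamma_0>\gamma_1$, and its inner product with the sum is $O(\delta)$. Hence $b^2=1+O(\delta)$ and $b'=O(\delta)$. Replacing $x$ by $Jx$ changes the signs of $b$ and $b'$. Let $x^*$ be the choice with $b>0$ and rename it $x$. Then $|b-1|\le C\delta$ and $|b'|\le C\delta$, with $C$ depending only on the process.

Let $\lambda$ be as in (a). By (\ref{eq:fit}), it fits both $x$ and $x'$, so extend both to solutions on $\mathbb{Z}$. In each identity in (\ref{eq:line}), the difference of the two sides solves the homogeneous recurrence as a function of $k$ and vanishes at $2K+1$ successive points. The identities therefore hold for all $k$.

Put $A_k=x_k-x_{1-k}$ and $S_k=x_k+x_{1-k}$, so that
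\[
r_1(k)-r_0(k)=A_{k+1}-A_k,\qquad r_0(k)+r_1(k)=S_k+S_{k+1}.
\]
Since $A_0=-A_1$ and $A'_0=-A'_1$, the first identity in (\ref{eq:line}) gives $A'=bA$. With $w=S'-S$, we obtain
\[
2(x'_k-x_k)=(b-1)A_k+w_k,\qquad w_k+w_{k+1}=b'(A_{k+1}-A_k).
\]
For $K+2-\ell\le k\le K+1+h$, we have $|A_k|\le2B'$, by (ii) and because both continuations lie in $[-B,B]^h$. On this range, $(-1)^k(x'_k-x_k)$ therefore varies by at most $2B'C\delta(\ell+h+1)$, which is below $\epsilon/2$ for small $\delta$. By (i), its average over the first $\ell$ indices of the range is at most $\epsilon/2$ in absolute value. Hence $|x'_k-x_k|\le\epsilon$ on the whole range. $\blacksquare$

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}
The class of models is invariant under translations, so we may assume that $\E[y_t]=0$. Let $x\sim P_p$ be the window of the last $p$ observations.

\medskip\noindent\textbf{Step 1: a finite target.} Approximate $(y_1,\dots,y_h)$ in $L^2$ by a random vector with finitely many values $z_1,\dots,z_L$. By martingale convergence and the density of Lipschitz functions in $L^1$, the conditional probabilities of these values given $\mathcal{F}_0$ can be approximated in $L^1$ by Lipschitz functions $\pi_1,\dots,\pi_L$ of a finite number $\ell_0$ of the most recent observations. After projection onto the simplex, these functions form a probability vector. Put
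\[
\Pi(x)=\sum_{l=1}^L\pi_l(x)\,\delta_{z_l},
\]
where $\delta_z$ is the point mass at $z$. On a fixed finite set, $W^2$ is at most a constant times $\TV$. Hence $\Pi$ can be made arbitrarily close to the true conditional distribution in the metric $(\E[W^2])^{1/2}$.

By Lemma \ref{lem:limit} and the triangle inequality, it now suffices to prove the following. For any given tolerance and all large $K$, there is a limit model $q$ for which $\E[W^2(Q^h_q(x),\Pi(x))]$ is below that tolerance.

Fix $B\ge1$ such that all $z_l\in[-B,B]^h$, and fix $\epsilon\in(0,1)$. Let $K\ge B^2$ be large and let $G$ be given by Lemma \ref{lem:typ}. The constants $C_1,C_2,C_3$ below depend only on $h$, $\Pi$, and the process.

\medskip\noindent\textbf{Step 2: groups of regimes.} Fix $x^\circ\in G$. For each pair $(l,l')$, Lemma \ref{lem:typ}(a) gives a parameter $\lambda_{ll'}=(\eta_{ll'},\zeta_{ll'})$ that continues $x^\circ$ by $z_l$ and $Jx^\circ$ by $z_{l'}$. Give it the weight $w_{ll'}=\pi_l(x^\circ)\pi_{l'}(Jx^\circ)$. If a pair is drawn with these weights, the continuation of $x^\circ$ has distribution $\Pi(x^\circ)$, and that of $Jx^\circ$ has distribution $\Pi(Jx^\circ)$. By Lemma \ref{lem:typ}(b), for every $x\in G$ with $Z(x)=Z(x^\circ)$, the distribution of the continuation of $x$ is then within $C_1\sqrt\epsilon$ of $\Pi(x)$ in the distance $W$.

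Since $G$ is compact, points of $G$ with signature near $Z(x^\circ)$ are near the set $G\cap\{Z=Z(x^\circ)\}$. By continuity of $\Pi$ and of (\ref{eq:g}), there are consequently open neighborhoods $U$ of $Z(x^\circ)$ and $O_{ll'}\subset\Lambda$ of $\lambda_{ll'}$ with the following property.
\begin{quote}
($*$) Let $x\in G$ and $Z(x)\in U$. For each pair, let $Q_{ll'}$ be any distribution of paths generated from $x$ by $h$ steps of (\ref{eq:g}), each step using some $\lambda\in O_{ll'}$. Then $W(\sum w_{ll'}Q_{ll'},\Pi(x))\le2C_1\sqrt\epsilon$.
\end{quote}
Shrink each $O_{ll'}$ so that $|\lambda|\le2C_0BK^{-1/2}$ on it. By (\ref{eq:fit}), we may shrink $U$ so that $(v-X\zeta_{ll'},\zeta_{ll'})\in O_{ll'}$ for all $(X,v)\in U$ and all pairs. By Lemma \ref{lem:typ}(c), we may also require that
\begin{equation}\label{eq:diam}
\operatorname{diam}U<\min_{x\in G,\ 1\le t\le h}|Z_1^{(t)}(x)-Z_1(x)|.
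\end{equation}

As $x^\circ$ varies, the sets $U$ cover the compact set $Z(G)$. In a sufficiently fine grid, each closed cube meeting $Z(G)$ lies in one of them. Assign to each such cube the $L^2$ weights and neighborhoods of one corresponding $x^\circ$. This gives finitely many triples $(\mathcal{C}_i,w_i,O_i)$, $i=1,\dots,I$, which we call groups. Write $D_i=\{x:Z(x)\in\mathcal{C}_i\}$. Then $\sum_iw_i1_{D_i}=1$ a.e.\ on $G$.

By Lemma \ref{lem:proj} and (\ref{eq:fa}), for each $i$ there is a sequence of functions $a_i\in C_+(O_i)$ along which
\begin{equation}\label{eq:conv}
f_i:=f_{a_i}\ \longrightarrow\ f_i^\infty:=\frac{w_i1_{D_i}}{|x_1-x_0|}\qquad\text{a.e.}
\end{equation}
Let $q$ be the limit model with $a=\sum_ia_i$, and put $f_0=\beta n_p$ and $f=\sum_{i=0}^If_i$. At each step, $q$ selects group $i$ with probability $f_i/f$. Group $0$ generates an independent standard Gaussian value. A group $i\ge1$ uses the transition $q_i=F_{a_i}/f_i$, which generates $g_\lambda(x)$ with a random $\lambda\in O_i$. Where $q_i$ is undefined, let it use any fixed $\lambda\in O_i$. By ($*$), the distribution
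\begin{equation}\label{eq:frozen}
\bar Q(x)=\sum_{i=1}^Iw_i1_{D_i}(x)Q^h_{q_i}(x)\quad\text{satisfies}\quad W(\bar Q(x),\Pi(x))\le2C_1\sqrt\epsilon\quad\text{for a.e. }x\in G.
\end{equation}

\medskip\noindent\textbf{Step 3: the model keeps its group.} We show that the $a_i$ and $\beta$ can be chosen so that
\begin{equation}\label{eq:tv}
\E\big[1_G(x)\,\TV(Q^h_q(x),\bar Q(x))\big]\le\epsilon.
\end{equation}
Choose $c>0$ such that $1/|x_1-x_0|\ge2c$ on $G$, and let $b$ bound the density of $P_p$ on $G$. Let $\mathcal{S}$ be the event that $x\in G$, $f(x)\ge c$, the first group $i\ge1$ selected by $q$ satisfies $x\in D_i$, and a different group is selected at one of the later $h-1$ steps. Couple the first selections under $Q^h_q$ and $\bar Q$, and then let the paths agree until the group changes. This bounds the left side of (\ref{eq:tv}) by
\[
\Pr(x\in G,\ f(x)<c)+\E\Big[1_G\sum_{i=1}^I\Big|\frac{f_i}f-w_i1_{D_i}\Big|\Big]+\Pr(\mathcal{S}).
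\]
By (\ref{eq:conv}), the first two terms sum to less than $\epsilon/2$ whenever $\beta$ is small and every $a_i$ is far enough along its sequence.

Let $\mathcal{K}$ be the closure of the set of windows reachable from $G$ in at most $h$ steps of (\ref{eq:g}) with parameters in $\bigcup_iO_i$. It is compact. By Lemma \ref{lem:typ}(c), the two central entries of its windows are bounded away from each other, so each $f_i$ and each $f_i^\infty$ is bounded on $\mathcal{K}$.

Consider the event that $x\in G\cap D_i$, $f(x)\ge c$, and group $i$ is selected at the first $t$ steps, where $1\le t<h$. On this event, the initial window has a subprobability density of at most $(b/c)f_i$. Since $f_i$ is invariant under $q_i$, the window after $t$ steps obeys the same bound. The first column of its signature is $Z_1^{(t)}(x)$, so by (\ref{eq:diam}) it lies in $\mathcal{K}\setminus D_i$. Using $f_if_j/f\le\min(f_i,f_j)$, we get
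\[
\Pr(\mathcal{S})\le\frac{hb}{c}\sum_{i=1}^I\Big(\beta+\sum_{j\ge1,\,j\ne i}e_{ij}\Big),\qquad e_{ij}=\int_{\mathcal{K}\setminus D_i}\min(f_i,f_j).
\]

All the $e_{ij}$ can be made arbitrarily small by choosing $a_1,\dots,a_I$ in turn. When $a_i$ moves along its sequence, $f_i\to0$ a.e.\ outside $D_i$. By dominated convergence, we can then make $e_{ij}$ small for $j<i$, and $\int_{\mathcal{K}\setminus D_i}\min(f_i,f_j^\infty)$ small for $j>i$. When a later $a_j$ moves along its sequence, $e_{ij}$ converges to this last integral, again by dominated convergence. Taking $\beta$ small gives $\Pr(\mathcal{S})<\epsilon/2$, which proves (\ref{eq:tv}).

\medskip\noindent\textbf{Step 4: the exceptional event.} By (\ref{eq:frozen}) and (\ref{eq:tv}), we can construct, conditionally on $x$, paths $Y\sim Q^h_q(x)$ and $Y^*\sim\Pi(x)$ and an event $\mathcal{E}$ containing $\{x\notin G\}$ such that
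\[
\E\big[|Y-Y^*|^21_{\mathcal{E}^c}\big]\le4C_1^2\epsilon,\qquad\Pr(\mathcal{E})\le(2h+4)\Pr(|y_0|>B)+2\epsilon.
\]
For every window and every $\lambda\in\bigcup_iO_i$, the Cauchy--Schwarz inequality applied to (\ref{eq:g}) gives
\[
|g_\lambda(x)|\le|x_{2-K}|+2C_0BK^{-1/2}(1+2|x|).
\]
Let $\xi$ be the sum of the absolute values of the first $h+2$ entries of $x$ and of the $h$ independent standard Gaussian variables available to group $0$. Its distribution has a finite second moment and does not depend on $B$, $\epsilon$, or $K$. Since $BK^{-1/2}\le1$, induction over the $h$ steps yields
\[
|Y|+|Y^*|\le C_2\big(\xi+B+BK^{-1/2}|x|\big).
\]
By the ergodic theorem, $|x|^2/K\to2\gamma_0$ in $L^1$. Therefore, as $K\to\infty$ with $B$ and $\epsilon$ fixed,
\[
\E\big[W^2(Q^h_q(x),\Pi(x))\big]\le4C_1^2\epsilon+C_3\big(\E[\xi^21_{\mathcal{E}}]+B^2\Pr(\mathcal{E})\big)+o(1).
\]
The term $\E[\xi^21_{\mathcal{E}}]$ is small whenever $\Pr(\mathcal{E})$ is small, and $B^2\Pr(|y_0|>B)\to0$ as $B\to\infty$ because the variance is finite. Choosing first $B$ large and then $\epsilon$ small makes the bound as small as desired for all large $K$. $\blacksquare$

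\subsection{Proof of Theorem \ref{thm:sing}}
Let $P$ be the law of $(y_1,y_2,\dots)$. Let $\mathcal{N}$ be the set of laws of stationary Gaussian sequences, degenerate ones included, with the weak topology. Its closed subsets with bounded mean and variance are compact, so $\mathcal{N}$ is locally compact. For a continuous compactly supported function $\phi$ on $\R^k$, the map $N\mapsto\int\phi\,dN$ is continuous on $\mathcal{N}$ and vanishes at infinity.

A $t$-distribution is a scale mixture of Gaussian distributions with a common mean and proportional covariance matrices. Each $f_\theta$ is therefore the $p$-dimensional marginal of $\int N\,H_\theta(dN)$ for some probability measure $H_\theta$ on $\mathcal{N}$.

Suppose that $\TV(P_{p_n},f_{\theta_n})\le1-c$ for some $c>0$ and $p_n\to\infty$. Along a subsequence, $H_{\theta_n}$ converges vaguely to a subprobability measure $H$. Put $Q=\int N\,H(dN)$. For fixed $k$, the $k$-dimensional marginals of $f_{\theta_n}$ converge vaguely to the corresponding marginal $Q_k$. The minimum of $P_k$ and the $n$th of these marginals has mass at least $c$. These minima are tight, so a limit point is a measure of mass at least $c$ lying below both $P_k$ and $Q_k$.

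If $P$ and $Q$ were mutually singular, approximating a separating set by cylinder sets would give a $k$ and a set $A\subset\R^k$ with $P_k(A^c)+Q_k(A)<c$. This is impossible, so they are not singular.

Now let $A$ be the set of sequences whose ergodic averages converge to the expectations under $P$, for a countable family of bounded cylinder functions that determines finite measures. This set is shift invariant and $P(A)=1$. Hence $Q(A)>0$, and $N(A)>0$ for some $N\in\mathcal{N}$. The restriction of $N$ to $A$ is stationary, so by bounded convergence it equals $N(A)P$.

A stationary Gaussian sequence whose spectral measure has no atoms is ergodic (see Cornfeld, Fomin, and Sinai, 1982). In that case $N(A)=1$ and $P=N$, contrary to the hypothesis. If instead the spectral measure has an atom at $\omega$, then under $N$ the averages $n^{-1}\sum_{t\le n}y_te^{-it\omega}$ converge almost surely to a nonconstant real or complex Gaussian variable. Its modulus is shift invariant and has a continuous distribution. But $P$ is ergodic, so the modulus is almost surely constant on $A$. This contradicts $N(A)>0$. $\blacksquare$

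\subsection{Proof of Theorem \ref{thm:order}}
Fix $p$ and put $\delta=4^{-p}/10$. We first show that on $[-\delta,\delta]^p$, the density $d_{m,p}$ of any regime increases in the direction $\one$ if $\varphi_{m,0}>1$ and decreases in that direction if $\varphi_{m,0}<-1$.

Omit the index $m$, and let $\Gamma$ be the $p\times p$ covariance matrix. The density is a decreasing function of $(x-\mu\one)^\top\Gamma^{-1}(x-\mu\one)$, so its derivative in the direction $\one$ has the sign of $\one^\top\Gamma^{-1}(\mu\one-x)$. Let $c_k$ be the coefficient vector of the linear prediction error of order $k$, padded with zeros. Let $s_k^2$ be the variance of that error and $e_k$ the sum of the entries of $c_k$. Successive prediction errors are uncorrelated, so $\Gamma^{-1}=\sum_{k=0}^{p-1}c_kc_k^\top/s_k^2$ and
\begin{equation}\label{eq:sign}
\one^\top\Gamma^{-1}(\mu\one-x)=\sum_{k=0}^{p-1}\frac{e_k}{s_k^2}\big(\mu e_k-c_k^\top x\big).
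\end{equation}
By the Durbin--Levinson recursion, $e_k=\prod_{j\le k}(1-\kappa_j)$, where the $\kappa_j\in(-1,1)$ are the partial autocorrelations. Thus $e_k\ge2^{-p}e_p>0$, and $\varphi_0=\mu e_p$. If $|\varphi_0|>1$, then $|\mu|e_k>2^{-p}$, whereas (\ref{eq:l1}) gives $|c_k^\top x|\le2^p\delta<2^{-p}$. Every term in (\ref{eq:sign}) then has the sign of $\varphi_0$, as claimed.

Let $w_+(x)$ and $w_-(x)$ be the total mixing weights of the regimes with intercepts above $1$ and below $-1$, respectively. We have shown that for every model in $\Theta_p$ with $w_->0$, the ratio $w_+/w_-$ is nondecreasing in the direction $\one$ on $[-\delta,\delta]^p$.

Suppose now that $\theta_n\in\Theta_p$ and $\Delta_1(\theta_n)\to0$. Since $P_p$ has a positive density on $[-\delta,\delta]^p$, along a subsequence the predictive distributions converge weakly to the true ones at a.e.\ point of this cube. Choose two such points of the form $x$ and $x+s\one$ with $s>0$.

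At either point, the conditional density of each regime is unimodal, with mode within $0.1$ of its intercept. If the intercept is at most $1$, the mass of this density on $(1.9,3.1)$ is therefore at most twice its mass on $[1.1,1.9]$. If the intercept exceeds $1$, its mass on $(-3.1,0.6)$ is at most $13$ times its mass on $[0.6,0.9]$. The predictive probabilities of $[0.6,1.9]$ and of $\{|y|\ge3.1\}$ tend to zero. It follows that $w_+$ tends to the true probability of $[2,3]$. By symmetry, $w_-$ tends to that of $[-3,-2]$.

At a point with last entry $u$, we thus have $w_+/w_-\to(10-3u)/(10+3u)$. This limit is strictly smaller at $x+s\one$ than at $x$, which contradicts the monotonicity. Hence $\inf_{\theta\in\Theta_p}\Delta_1(\theta)>0$. The chain is ergodic and not Gaussian, so the second assertion follows from Theorem \ref{thm:sing}. $\blacksquare$

\end{appendices}
\end{document}
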